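# Deep Exploration via Randomized Value Functions Requires Stochastic Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which tunings of randomized least-squares value iteration (RLSVI) explore efficiently in tabular problems drawn from independent Dirichlet priors. The known regret bound assumes an optimistic prior mean and a large noise variance. We prove that giving up either can cause linear Bayesian regret for a number of episodes exponential in a power of the number of states. With horizon $H$, prior mean $\mu H$ and noise variance $\kappa H^2$, a polynomial regret bound holds if and only if $\mu\ge1$ and $\kappa\ge1/4$. We also show that the known rate is tight up to logarithmic factors.

## 1. Introduction

An agent that learns from costly experience has to seek out information, sometimes many steps before it can observe anything useful. Randomized value functions offer a simple way to do this: fit a value function to perturbed data and follow it for an episode. Part of their appeal is that they seem to need no hand-designed optimism, which is hard to specify once values generalize across states.

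Osband, Van Roy, Russo and Wen (2019), henceforth OVRW, support this approach with a Bayesian regret bound for tabular RLSVI. Their theorem regularizes toward the largest possible value $H$ and uses noise variance $3H^2$. These choices make the sampled values *stochastically optimistic*, meaning larger and more dispersed than the posterior. Their tabular experiments instead use prior mean zero and variance $H^2/25$, and they report that the prior mean hardly matters there. One might therefore expect that stochastic optimism is only a device of the proof.

In this paper, we show that it is necessary, within the same Bayesian model. When random transitions spread the agent over many states, independent perturbations at those states cancel. A small downward bias that the states share does not cancel, and it can make the agent abandon the optimal action. We construct two examples of this kind. In the first, the bias comes from a prior mean below $H$, and even a small polynomial inflation of the noise cannot repair it. In the second, the prior mean is optimistic, and the bias comes from a variance slightly below $H^2/4$.

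Section 4 states these lower bounds together with an upper bound for the remaining tunings. Section 5 describes the structure that the examples share, and Sections 6 and 7 analyze them.

## 2. Literature review

Existing analyses of tabular RLSVI give upper bounds. Let $X$ be the number of states per period, $A$ the number of actions and $L$ the number of episodes. OVRW prove Bayesian regret $\tilde O(H^2\sqrt{XAL})$ and point out a gap of $\sqrt H$ to the minimax lower bound. Russo (2019) obtains a worst-case bound with prior mean zero by raising the variance to order $XH^3$. Agrawal, Chen and Jiang (2021) improve that bound through clipping. Xiong et al. (2022) reach the minimax rate with a different algorithm that shares one random seed across states. To our knowledge, no earlier work shows that either requirement of OVRW is necessary under their prior.

The closest negative results concern bandits. Hamidi and Bayati (2020) and Zhang and Combes (2021) show that Thompson sampling can need time exponential in the dimension. We take from them the idea that a bias spread over many coordinates can overwhelm independent noise. Their guarantees of failure are frequentist, whereas our examples are priors covered by the theorem of OVRW. We also face an additional obstacle: every state has a second action, and maximizing over its noisy value creates an upward bias that must be controlled.

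Fan and Glynn (2021) show that underestimating the reward variance gives a bandit algorithm polynomial regret. Section 7 uses this effect, through the change of measure of Lai and Robbins (1985), and amplifies it into linear regret. Lemma 2 adapts an argument of Agrawal and Goyal (2013), and our treatment of selection bias is in the spirit of Russo and Zou (2016).

For the upper bound, OVRW compare Gaussian and Dirichlet distributions with variance constant $3$, and Osband and Van Roy (2017) state the comparison with constant $1$. We obtain $1/4$ from a standard interpolation and the known Stein identity for Beta distributions (see Saumard, 2018). Marchal and Arbel (2017) give related bounds for exponential moments.

## 3. Reinforcement learning problem

The environment $\mathcal M$ has periods $0,\dots,H-1$ and rewards in $\{0,1\}$. A state $x$ includes its period, and $y=(x,a)$ denotes a state-action pair. The *outcome* of a pair is its reward and next state $(r,x')$. Values after the last period are zero.

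**Assumption 1 (Dirichlet prior).** The outcome distributions are independent across pairs. That of $y$ is $\mathrm{Dirichlet}(\alpha_y)$, where the entries of $\alpha_y\ge0$ sum to a fixed $\beta\ge3$.

A prior also specifies the initial state distribution. If the agent uses policy $\pi_\ell$ in episode $\ell$, then
$$\mathrm{BayesRegret}(L)=\mathbb E\sum_{\ell\le L}\big(V^*(x_0^\ell)-V^{\pi_\ell}(x_0^\ell)\big).$$
Our examples set some entries of $\alpha_y$ to zero. For fixed $L$ and a fixed algorithm, Bayesian regret is continuous in these parameters. The lower bounds therefore also hold with strictly positive entries, up to a factor of two.

RLSVI has a prior mean $\bar\theta$, a prior variance $\lambda>0$ and a noise variance $v>0$. Put $b=v/\lambda$. Let $\mathcal D_\ell(y)$ list the $n_\ell(y)$ outcomes of $y$ observed before episode $\ell$. The agent acts greedily with respect to
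$$Q_\ell(y)=\frac{b\bar\theta+\sum_{(r,x')\in\mathcal D_\ell(y)}(r+V_\ell(x'))}{b+n_\ell(y)}+\sigma_\ell(y)Z_\ell(y),\qquad \sigma_\ell^2(y)=\frac v{b+n_\ell(y)}.\tag{1}$$
Here $V_\ell(x)=\max_aQ_\ell(x,a)$, and the $Z_\ell(y)$ are independent standard Gaussians. We often omit $\ell$.

Condition on the history, the current noise and the trajectory up to the choice of $y$. The next outcome then has mean value
$$\frac{\sum_{(r,x')}\alpha_y(r,x')(r+V(x'))+\sum_{(r,x')\in\mathcal D(y)}(r+V(x'))}{\beta+n(y)}.\tag{2}$$
We call $Q(y)$ minus (2) the *Bellman error* at $y$. When $b=\beta$, it equals
$$\sigma(y)Z(y)+\frac{\beta\bar\theta-\sum_{(r,x')}\alpha_y(r,x')(r+V(x'))}{\beta+n(y)}.\tag{3}$$

## 4. Regret bounds

Fix $K\ge1$ and $\eta\in(0,1)$. Positive constants $c,C$ may depend on $\beta,K,\eta$ and may change between lines.

**Theorem 1 (An optimistic prior mean is necessary).** Let $X\ge C$ and $\log_2X\le H\le X^{1/100}$. There is a Dirichlet prior with two actions such that every tuning with
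$$0\le\bar\theta\le H-\log_2X,\qquad H^2/K\le v,\lambda\le X^{1/100}$$
satisfies
$$\mathrm{BayesRegret}(L)\ge L/X^2\qquad\text{for }X^3\le L\le\exp(X^{1/100}).$$

This covers the experimental tuning $\bar\theta=0$, $v=\lambda=H^2/25$ of OVRW, and any polylogarithmic inflation of it. The bound of Russo (2019) shows that sufficiently large polynomial inflation does succeed.

**Theorem 2 (Variance $H^2/4$ is necessary).** Let $H\ge C$ and $H^7\le X\le2^{\eta H/5}$. There is a Dirichlet prior with two actions such that every tuning with
$$H\le\bar\theta\le KH,\qquad v\le(1-\eta)H^2/4,\qquad\lambda=v/\beta$$
satisfies
$$\mathrm{BayesRegret}(L)\ge cHL\qquad\text{for }CX\le L\le\exp(X/H^6).$$

No algorithm can lose more than $HL$, so this is the worst possible order. For the next two results, put $\zeta=\sqrt{2\log(2HXAL)}$ and $\lambda=v/\beta$. Their proofs are in the appendix.

**Theorem 3 (The two conditions suffice).** If $\bar\theta\ge H$ and $v\ge H^2/4$, then under every Dirichlet prior,
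$$\mathrm{BayesRegret}(L)\le2H\zeta\sqrt{vXAL}+\beta HXA\big(\bar\theta+H\zeta\sqrt{v/\beta}\big)\log(1+L).$$

**Theorem 4 (The rate is tight).** Let $\bar\theta=H$, $v\ge H^2/8$, $A\ge2$ and $L\ge CvXA\zeta^2$. Under some Dirichlet prior,
$$\mathrm{BayesRegret}(L)\ge cH\sqrt{vXAL}/\log L.$$

**Corollary 1 (Efficient tunings).** Fix $\mu\ge0$ and $\kappa>0$, and use $\bar\theta=\mu H$, $v=\kappa H^2$, $\lambda=v/\beta$. A bound of the form $\mathrm{poly}(H,X,A)L^{1-a}$ with $a>0$ holds for all Dirichlet priors if and only if $\mu\ge1$ and $\kappa\ge1/4$.

*Proof.* If $\mu<1$, apply Theorem 1 with $X=H^{300}$. If $\mu\ge1$ and $\kappa<1/4$, apply Theorem 2 with $X=H^7$. In both cases take the largest permitted $L$ and let $H\to\infty$. Theorem 3 covers the remaining case. ∎

These results also address the $\sqrt H$ gap. With $\bar\theta=H$ and $\lambda=v/\beta$, a variance below $H^2/8$ fails by Theorem 2. Any larger variance pays $\tilde\Omega(H^2\sqrt{XAL})$ by Theorem 4. Thus no choice of $v$ closes the gap.

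## 5. Fans and corridors

Let $m=2^D$ be the power of two in $(X/16,X/8]$. Both examples use the following components. Unused states are unreachable.

- A **corridor** has one state in every period, and both actions advance along it. It pays nothing before period $D+1$. The corridor $\mathsf C_k$ pays $1$ in each of its last $k$ periods and nothing otherwise. Each example has four corridors, each with initial probability $1/8$.
- The **fan** has a layer of $2^t$ states in each period $t\le D$ and pays no rewards. Its first state is the *root* $o$. In layers $t<D$, action 1 leads to the next layer, under a symmetric Dirichlet prior. In layers $1,\dots,D-1$, action 2 is an *exit* to $\mathsf C_0$.

An *entry* is an episode that starts at the root and takes action 1. Entering will be optimal, and we will show that the agent stops doing it.

Let $w(x)$ be the probability of reaching $x$ from $o$ by always taking action 1. Then
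$$r_t:=\mathbb E\sum_{x\in\text{layer }t}w(x)^2\le2^{1-t}.\tag{4}$$
Indeed, the Dirichlet variance formula gives $r_{t+1}\le2^{-t-1}+r_t/(\beta+1)$, and $r_0=1$.

Suppose that $y$ pays nothing and that $V\ge f$ at its successors, where $f\le H$. In the setting of either lower bound,
$$Q(y)\ge f+\sigma(y)\big(Z(y)-\sqrt K\big).\tag{5}$$
For Theorem 2 this follows from $\bar\theta\ge H$. For Theorem 1, regularization costs at most $bH/(b+n)\le H\sigma/\sqrt\lambda\le\sqrt K\sigma$.

Each example specifies a tolerance $\epsilon\le1$ and a number $\Lambda\ge\log(4HX)$. All counts of episodes refer to the first $\lfloor e^\Lambda\rfloor$. An episode is *bounded* if all its noise variables satisfy $|Z|\le3\sqrt\Lambda$. The expected number of unbounded episodes is at most one. An episode is *settled* if $|V_\ell-V^{\pi_\ell}|\le\epsilon$ at every corridor state.

The next two lemmas hold conditionally on $\mathcal M$ and are proved in the appendix.

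**Lemma 1 (Corridors are learned).** The expected number of unsettled episodes is at most $CH^3(1+v)\Lambda/\epsilon^2$.

**Lemma 2 (A better alternative is tried).** Suppose action 2 at $x$ leads to a corridor in which every policy earns at least $f$. Suppose also that raising $Z(x,2)$ cannot prevent the agent from reaching $x$. For $a>0$, the expected number of settled episodes in which the agent takes action 1 at $x$ with $Q(x,1)<f-\epsilon-a$ is at most $C(1+v/a^2)$.

The second hypothesis holds throughout the fan. Raising $Z(x,2)$ can only raise the value of action 1 in earlier layers, and it leaves the value of action 2 there unchanged. We call this property *monotonicity*.

## 6. Exploration without an optimistic prior: proof of Theorem 1

Put $q=X^{1/100}$, $\Lambda=q$, $\epsilon=q^{-23}$, $\delta=q^{-6}$ and $h=H-D-2$. For large $X$, the hypotheses give
$$\bar\theta\le h-1,\qquad1\le v,\lambda\le q,\qquad1/q\le b\le q.$$

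**Example 1 (A fan with side gates).** In layer $D$, action 1 leads to $\mathsf C_h$ and action 2 is an exit to $\mathsf C_0$.

The other two corridors are modified copies of $\mathsf C_h$. In $\mathsf C_+$ there is one extra paying period, in which each action has its own probability of paying. In $\mathsf C_-$ there is one period in which each action has its own probability of failing to pay. These four probabilities have prior $\mathrm{Beta}(1,\beta-1)$. Action 2 at the root leads to $\mathsf C_-$.

Every fan state $x\ne o$ has a private *gate* in the preceding period. At the gate, action 1 leads to $x$ and action 2 leads to $\mathsf C_+$, both without reward. The gate ends a private lane that starts in period $0$, pays nothing, and advances under both actions. The root and the $2m-2$ lanes share the remaining initial probability equally.

We condition throughout on values of the four probabilities, with those of $\mathsf C_+$ in $[\delta,2\delta]$ and those of $\mathsf C_-$ in $[\epsilon,2\epsilon]$. These ranges have prior probability at least $cq^{-58}$. Action 1 is then optimal at the root, by a margin of at least $\epsilon$, and suboptimal at every gate. By Lemma 1, the expected number of unsettled episodes is at most $Cq^{51}\le m$.

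The gates remove the upward bias due to noisy exits. Whenever an exit looks attractive, its gate offers a chance to test it. At other times the gates send little traffic into the fan, so the downward bias from regularization survives.

### 6.1 The effect of the gates

Say that a fan pair $y=(x,a)$ with $x\ne o$ is *attractive* if the episode is settled, $a$ is greedy at $x$, and $Q(y)\ge h+3\delta$. For $N\ge1$,
$$\mathbb E\,\#\{\text{episodes starting at }o:\ y\text{ is attractive and }n(y)<N\}\le CN.\tag{6}$$
To see this, note that attractiveness depends on neither the initial state nor the gate's noise. The lane of $x$ is as likely a start as the root. If the gate's noise is at least $\sqrt K$ for action 1 and at most $0$ for action 2, then by (5) an agent in that lane goes on to take $y$. This can happen at most $\lceil N\rceil$ times while $n(y)<N$.

Put $\gamma=4q^{-3}$. Call an episode *calm* if it is settled and bounded, every fan pair $(x,1)$ has count at least $q^{10}$, and every exit has sampled value below $h-\gamma$.

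**Lemma 3 (Most entries are calm).** The expected number of entries that are not calm is at most $Cmq^{10}$. In a calm episode, action 1 is greedy at every fan state other than the root.

*Proof.* At most $\lceil q^{10}\rceil$ entries have $n(o,1)<q^{10}$. Suppose another pair $(x,1)$ has count below $q^{10}$, and select a deepest one by a fixed rule. Unroll (1) along action 1 below $x$, and treat $(x,1)$ itself as in (5). In a settled episode this gives
$$Q(x,1)\ge h-\epsilon-q^{-7}+G+\sigma(x,1)\big(Z(x,1)-\sqrt K\big),$$
where $G$ is a centered linear function of deeper fan noise.

We have $\sigma(x,1)\ge4\delta$. So $(x,1)$ is attractive whenever $G\ge0$, $Z(x,1)\ge\sqrt K+1$ and $Z(x,2)\le0$. This has probability at least $c$ given the history and the corridor noise. By (6), the expected number of settled episodes that start at $o$ with such a low count is at most $Cmq^{10}$.

Now consider a settled, bounded episode with no such low count. Each use of (1) along action 1 adds an error of at most $q^{-8}+3q^{-4}$. Backward induction gives $Q(x,1)\ge h-\gamma$. It also gives $Q(x,1)\le h+\gamma$ if all deeper exits have value below $h-\gamma$. The first inequality proves the second assertion of the lemma.

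If the episode is not calm, take a deepest exit with $Q(x,2)\ge h-\gamma$. Then $Q(x,1)\le h+\gamma$, and boundedness forces $n(x,2)<q^3$. These two conditions and settledness do not involve $Z(x,2)$. Under them, given the history and all other noise, $Q(x,2)$ is Gaussian with mean in $[-1,h-\frac12]$ and variance $\sigma^2\ge v/(2q^3)$.

The standard Gaussian hazard rate at $z\ge0$ is at most $1+z$. Hence
$$\log\frac{\mathbb P(Q(x,2)\ge h-\gamma)}{\mathbb P(Q(x,2)>h+\gamma)}\le\frac{2\gamma}\sigma\Big(1+\frac H\sigma\Big)\le C.$$
On the event in the denominator, the exit is attractive. By (6), this case contributes at most $Cmq^3$ entries in expectation. ∎

**Lemma 4 (The gates add little data).** Let $S$ count the episodes that pass from a gate into the fan. Then $\mathbb ES\le Cmq^{19}$.

*Proof.* Apply Lemma 2 at each gate with $a=\delta/4$. In expectation, at most $Cmq^{13}$ of these episodes are unsettled, are unbounded, or have sampled gate value below $h+\delta/2$. Let $S'$ count the others.

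Each of the others reaches a corridor of sampled value at most $h+\epsilon$. The differences $Q(y_t)-V(x_{t+1})$ from the gate to that corridor therefore sum to at least $\delta/4$.

In such an episode $|V|\le Cq^2$ on the fan. Comparing (1) with (2) bounds each Bellman error by $Cq^3/\sqrt{1+n(y)}$. There are at most $6m$ relevant pairs, and an episode visits at most $q$ of them. Summing over visits and applying the Cauchy–Schwarz inequality gives
$$\tfrac\delta4\,\mathbb ES'\le Cq^3\sqrt{mq\,\mathbb ES'}.$$
Thus $\mathbb ES'\le Cmq^{19}$. ∎

### 6.2 Pessimism at the root

Let $n(x,1,x')$ count observed transitions from $(x,1)$ to $x'$. Define $\hat w(o)=1$ and
$$\hat w(x')=\sum_x\hat w(x)\frac{n(x,1,x')}{b+n(x,1)},\qquad \chi=\sum_x\frac{b\,\hat w(x)}{b+n(x,1)},$$
with sums over the fan. Thus $\chi$ is the total weight that the recursion along action 1 puts on $\bar\theta$. Since $\bar\theta\le h-1$, every calm episode satisfies
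$$Q(o,1)\le h+\epsilon-\chi+G,\qquad G=\sum_x\hat w(x)\sigma(x,1)Z(x,1).\tag{7}$$
We show that $\chi$ dominates $G$ in almost all of the first $J=\lceil mq^{20}\rceil$ entries.

Let $\bar w_\ell(x)$ be the posterior mean of $w(x)$, and put $W(x)=\sup_\ell\bar w_\ell(x)$. By posterior independence, $\bar w_\ell$ is obtained by multiplying the posterior mean transition matrices. In calm episodes, therefore,
$$\hat w\le(1+\beta q^{-10})^D\,\bar w_\ell\le2\bar w_\ell.$$
Doob's inequality and (4) give $\mathbb E\sum_{\text{layer }t}W^2\le8\cdot2^{-t}$.

Call a layer *wide* if it has at least $q^{49}$ states, and *narrow* otherwise. With probability $1-o(1)$ as $X\to\infty$, all of the following hold:

1. $S\le J$.
2. $\sum_{\text{layer }D}W^2\le\sqrt q/m$ and $\sum_{\text{wide layers}}W^2\le q^{-47}$.
3. In every episode, $G$ is at most $3\sqrt\Lambda$ times its standard deviation given the history.

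On this event, consider a calm entry among the first $J$. The counts in layer $D$ sum to at most $2J$, so at most $3m/q$ of its states have count above $q^{21}$. By Cauchy–Schwarz, their total $\hat w$-weight is at most $4q^{-1/4}$. The whole layer has weight at least $(1-q^{-9})^D\ge1/2$. Consequently,
$$\chi\ge\frac14\cdot\frac b{b+q^{21}}\ge\frac{q^{-22}}8.$$

Call a calm entry *noisy* if $\sum_{\text{narrow layers}}\bar w_\ell(x)\sigma^2(x,1)>q^{-47}$. A calm entry visits $(x,1)$ with conditional probability $\bar w_\ell(x)$. The sum of $\sigma^2$ over all visits to one pair is at most $Cq^2$, and the narrow layers contain at most $2q^{49}$ states. So the expected number of noisy entries is at most $Cq^{98}$.

If the entry under consideration is not noisy, $G$ has conditional variance at most $8q^{-47}$. Then $G\le9\epsilon$, and (7) gives $Q(o,1)<h-4\epsilon$. By Lemma 2, the expected number of settled entries with this property is at most $Cq^{47}$.

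We have placed each of the first $J$ entries in one of three classes: not calm, noisy, or settled with $Q(o,1)<h-4\epsilon$. The classes have total expected size $o(J)$. Hence, with probability $1-o(1)$, fewer than $J$ entries occur in all $\lfloor e^\Lambda\rfloor$ episodes.

The root has initial probability at least $2/X$. For $L\ge X^3$, it therefore starts at least $L/X\ge2J$ of the first $L$ episodes with probability $1-o(1)$. Each of these that is not an entry loses at least $\epsilon$. Removing the conditioning on the corridors gives
$$\mathrm{BayesRegret}(L)\ge c\,q^{-58}q^{-23}L/X\ge L/X^2.\qquad∎$$

## 7. Exploration with too little noise: proof of Theorem 2

Put $\Lambda=X/H^6$ and $\epsilon=1$. Let $h$ be the largest even integer at most $H-D-1$. For large $H$ we have $h\ge(1-\eta/4)H$, and so $v\le(1-\eta/2)h^2/4$.

Let $\tau$ be a large integer, and put $g=\log\tau$ and $J=m\tau$. Until the last paragraph of this section, constants do not depend on $\tau$. We always take $H$ large given $\tau$. The notation $o(\cdot)$ refers to letting $H\to\infty$ and then $\tau\to\infty$.

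**Example 2 (A fan of two-armed bandits).** The root has initial probability $1/2$. Call the states $i$ of layer $D$ *sites*. At site $i$, action 1 leads to $\mathsf C_h$ with probability $p_i\sim\mathrm{Beta}(\beta/2,\beta/2)$, and otherwise to $\mathsf C_0$. Action 2 leads to $\mathsf C_{h/2}$. The optimal value of entering is
$$U=h\sum_iw(i)\max(p_i,\tfrac12).$$
Action 2 at the root leads to $\mathsf C_u$, where $u=\lfloor\mathbb EU-h/\tau\rfloor$.

By (4), $\mathrm{Var}(U)\le2h^2/m$. In this section we count only the first $J$ entries. Let $R$ be the expected sum of $U-V^{\pi_\ell}(o)$ over them. We will show that $R$ is small, and that it would be large if $J$ entries were likely to occur.

Call an entry *regular* if it is settled and $Q(o,1)\ge u-2h/\tau$. By Lemmas 1 and 2, the expected number of irregular entries is $o(m)$.

Conditioning on entry changes the distribution of the noise, and we need to control this change. Let $I_\ell$ indicate a regular entry, and let $\omega_\ell$ be its probability given $\mathcal M$ and the history. Let $\mathbb E_\ell$ denote expectation given $\mathcal M$, the history and $I_\ell=1$. For a function $Y$ of the current noise, Jensen's inequality gives
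$$\mathbb E_\ell Y\le\log\mathbb E_Ze^Y+\log(1/\omega_\ell),\tag{8}$$
where $\mathbb E_Z$ integrates over standard Gaussian noise. Since $\omega\log(1/\omega)\le\omega\Lambda+e^{-\Lambda}$, we also have
$$\mathbb E\sum_\ell\omega_\ell\le J,\qquad\mathbb E\sum_\ell\omega_\ell\log(1/\omega_\ell)\le J\Lambda+1.\tag{9}$$

### 7.1 Analysis of on-policy Bellman error

**Lemma 5 (Entries incur little regret).** $R\le CHmg^3$.

*Proof.* Irregular entries contribute $o(Hm)$, so it suffices to bound the contribution $R'$ of regular ones.

Let $\mathcal Y_t$ be the pairs of layer $t$, omitting $(o,2)$, and write $j=D-t+1$. For $y=(x,a)$ put $w(y)=w(x)$. Let $d(y)\le w(y)$ be the probability that $\pi_\ell$ visits $y$ from the root, and put $\bar d(y)=\mathbb E_\ell d(y)$.

Given $\mathcal M$, the expected number of visits to $y$ is at most $Jw(y)$. Summing a harmonic series and applying Jensen's inequality gives
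$$\mathbb E\Big[\sum_\ell\frac{\omega_\ell\bar d(y)}{\beta+n_\ell(y)}\,\Big|\,\mathcal M\Big]\le\psi(y):=\log(1+Jw(y)).\tag{10}$$
Jensen's inequality and (4) also give
$$\sum_{\mathcal Y_t}\psi\le C2^tjg,\qquad\mathbb E\sum_{\mathcal Y_t}w\psi\le Cjg.\tag{11}$$

We telescope $Q(o,1)-V^{\pi_\ell}(o)$ along the trajectory until it reaches a corridor, and use (3). The corridor errors total at most $J$.

Consider the second term of (3). In a settled episode, a corridor successor has $V\ge-1$. A fan successor $x'$ has $V(x')\ge-1+\sigma(x',2)Z(x',2)$. By monotonicity, the indicator that a regular entry visits $y$ is nondecreasing in $Z(x',2)$. Its product with $Z(x',2)$ therefore has nonnegative conditional mean. By (10) and (11), the second terms contribute at most $CHmg$ in total. Thus
$$\mathbb E\sum_\ell I_\ell\big(Q(o,1)-V^{\pi_\ell}(o)\big)\le CHmg+\mathbb E\sum_\ell\omega_\ell\,\mathbb E_\ell\sum_yd\sigma Z.\tag{12}$$

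Let $Z'$ be $Z$ clipped to $[-z,z]$, where $z=\sqrt{2g}$, and let $Z''=Z-Z'$. Decompose
$$d\sigma Z=\bar d\sigma Z+(d-\bar d)\sigma Z''+(d-\bar d)\sigma Z'.$$

*The first two terms.* Put $s_t^2=\sum_{\mathcal Y_t}w\bar d\sigma^2$. Applying (8) to multiples of a Gaussian sum gives
$$\mathbb E_\ell\sum_{\mathcal Y_t}\bar d\sigma Z\le s_t\sqrt{2\log(1/\omega_\ell)}.$$
Direct integration gives $\mathbb E_Ze^{(Z'')^2/4}\le1+2/\tau$, and $\mathbb E_\ell(d-\bar d)^2\le w\bar d$. By Cauchy–Schwarz and (8),
$$\mathbb E_\ell\sum_{\mathcal Y_t}(d-\bar d)\sigma Z''\le Cs_t\sqrt{2^t/\tau+\log(1/\omega_\ell)}.$$
Apply Cauchy–Schwarz over episodes and use (9)–(11). These two terms contribute at most
$$CH\sum_{t\le D}\sqrt{jg\,(m2^t+J\Lambda)}\le CHmg$$
to (12).

*The third term.* Let $d^*$ be the visit probabilities of the policy that enters and then acts optimally. Put $e=\mathbb E_\ell|d-d^*|$. Then $\mathbb E_\ell|d-\bar d|\le2\min(\bar d,e)\le2\sqrt{\bar de}$. For any weights $\phi(y)>0$, the third term therefore has conditional mean at most
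$$\sum_y\phi e+z^2\sum_y\bar d\sigma^2/\phi.\tag{13}$$
Choose $\phi=h/(32j^2)$ in layers $t<D$. At site $i$ choose $\phi=(\Delta_i+h/\tau)/4$, where $\Delta_i=h|p_i-\frac12|$.

For an entering policy $\pi_\ell$, let $\xi$ be its probability of taking an exit. Let $y_i^-$ be the worse pair at site $i$. Then
$$U-V^{\pi_\ell}(o)\ge\xi h/2+\sum_i\Delta_id(y_i^-).$$
In each layer $t<D$ we have $\sum|d-d^*|\le2\xi$. At site $i$ the corresponding sum is $2d(y_i^-)$ plus the shortfall in the probability of reaching $i$. These shortfalls total $\xi$. It follows that
$$\sum_y\phi|d-d^*|\le\tfrac12\big(U-V^{\pi_\ell}(o)\big)+h/\tau.$$
So the first sum in (13) contributes at most $R'/2+Hm$ to (12).

Each $p_i$ has a bounded density and is independent of $w$. Hence $\mathbb E[1/\phi\mid w]\le Cg/h$ at a site. By (10) and (11), the second sum in (13) contributes at most
$$CHg^2\sum_{t<D}2^tj^3+CHmg^3\le CHmg^3.$$

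The right side of (12) is thus at most $R'/2+CHmg^3$. By regularity, its left side is at least
$$R'-J\,\mathbb E(U-u+2h/\tau)_+\ge R'-CHm.$$
Rearranging proves the lemma. ∎

### 7.2 Under-exploration at the sites

**Lemma 6 (Many entries would incur large regret).** If $J$ entries occur with probability at least $1/2$, then $R\ge cHm\tau^{\eta/8}$.

*Proof.* Choose a small constant $\delta>0$ depending only on $\eta$. Put
$$P_-=[\tfrac12-\delta-\delta^2,\tfrac12-\delta],\qquad P_+=[\tfrac12+\delta^2,\tfrac12+2\delta^2],$$
$$k=\Big\lceil\frac{(1-\eta/4)g}{2\delta^2}\Big\rceil,\qquad k'=\lfloor(1+\delta)k\rfloor.$$

For each site, draw in advance the Bernoulli sequence that action 1 will reveal. Also draw $J$ independent paths through the fan under action 1. Successive entries follow these paths until they exit or reach a site.

Let $E_i$ be the event that all of the following hold at site $i$:

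- action 1 is taken at most $k'$ times;
- action 2 is taken at least $\tau/16$ times;
- the first $k'$ Bernoulli variables have mean at least $\frac12-\delta-2\delta^2$.

We first prove that
$$\sum_i\mathbb P(E_i,\ p_i\in P_-)\ge cm.\tag{14}$$

Call site $i$ *eligible* if $p_i\in P_-$ and $1/(2m)\le w(i)\le80/m$. By (4), $\sum_iw(i)^2\le20/m$ with probability at least $0.9$. In that case, sites below the weight range carry mass at most $1/2$, and sites above it carry at most $1/4$. So at least $m/320$ sites lie in the range. The $p_i$ are independent of $w$ and of each other. With probability at least $1/3$, therefore, $J$ entries occur and at least $cm$ sites are eligible.

We now discard four groups of eligible sites, each of expected size $o(m)$.

1. Discard a site if fewer than $\tau/4$ paths end there. Also discard it if some running mean of at least $k$ of its Bernoulli variables differs from $p_i$ by more than $\delta^2$. Chernoff bounds make both events have probability $o(1)$.

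2. Discard a site if an irregular entry visits it, or if exits interrupt more than $\tau/8$ of its paths. By Lemma 5, the expected total number of exits taken is at most $2R/h\le Cmg^3=o(m\tau)$.

3. Discard a site if, in more than $k'-k$ settled episodes, action 1 is taken there with $Q(i,1)<h/2-1-\delta^2h$. Lemma 2 bounds the expected number of such episodes by a constant, while $k'-k\to\infty$.

4. Discard a site if a regular entry visits it with $Z(i,1)\ge z_1:=\sqrt{2(1+\eta/8)g}$. Apply (8) to the number of sites with $Z(i,1)\ge z_1$. By (9), the expected number of such visits to eligible sites is at most
$$\frac{80}m\big(2mJ\tau^{-1-\eta/8}+J\Lambda+1\big)=o(m).$$

At a remaining site, suppose action 1 has already been taken $k$ times and $Q(i,1)\ge h/2-1-\delta^2h$. Then (1) gives
$$\sigma Z(i,1)\ge h(\delta-2\delta^2)-2-\beta KH/k\ge h\delta(1-3\delta).$$
Since $\sigma^2\le(1-\eta/2)h^2/(4k)$, this implies
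$$\frac{Z(i,1)^2}2\ge\frac{(1-\eta/4)(1-3\delta)^2}{1-\eta/2}\,g\ge(1+\eta/8)g.$$
Steps 2 and 4 exclude such visits. By step 3, action 1 is taken at most $k'$ times. If $J$ entries occur, the site has at least $\tau/8$ visits, so $E_i$ holds. This proves (14).

The event $E_i$ is determined by the first $k'$ Bernoulli variables of site $i$ and by randomness independent of that site's parameter and sequence. Take $p_-\in P_-$ and $p_+\in P_+$. On $E_i$, the log-likelihood ratio of these $k'$ variables under $p_+$ against $p_-$ is at least
$$-k'\big(\mathrm{KL}(p_-,p_+)+O(\delta^3)\big)=-2\delta^2k'(1+O(\delta))\ge-(1-\eta/8)g.$$
Both intervals have constant prior probability. So (14) yields
$$\sum_i\mathbb P(E_i,\ p_i\in P_+)\ge cm\tau^{-1+\eta/8}.$$
On each of these events, site $i$ contributes regret at least $\delta^2h\tau/16$. ∎

To finish the proof of Theorem 2, fix $\tau$ so large that the bounds in Lemmas 5 and 6 are incompatible. With probability at least $1/2$, fewer than $J$ entries then occur in $\lfloor e^\Lambda\rfloor$ episodes. Let $L\ge8J$. With probability tending to one as $H\to\infty$, we have $U-u\ge h/(2\tau)$, and at least $L/4$ of the first $L$ episodes start at the root. With probability at least $1/3$, regret is therefore at least $hL/(16\tau)$. ∎

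## 8. Closing remarks

On the natural scale of its parameters, RLSVI is efficient under all Dirichlet priors exactly when the stochastic optimism argument applies. The variance used by OVRW can be divided by twelve and by no larger constant. Their prior mean cannot be reduced by any constant factor.

Our lower bounds are asymptotic and use specially designed priors. They do not predict failure on a particular benchmark or under a fully symmetric prior. We have not optimized the exponent $1/100$ in Theorem 1. Finding the least noise that can replace an optimistic prior mean would be useful, especially for representations in which such a prior is hard to specify.

## Appendix A. Proofs of technical results

### A.1 Proof of Lemma 1

By Hoeffding's inequality, with probability at least $1-e^{-\Lambda}$, every empirical corridor reward based on $n\le e^\Lambda$ observations is within $3\sqrt{\Lambda/n}$ of its mean. Put $N=\lceil CH^2(1+v)\Lambda/\epsilon^2\rceil$. In both settings $b\le C(1+v)$.

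On this event, consider a bounded episode in which every greedy corridor action has count at least $N$. Each use of (1) along a corridor increases $|V_\ell-V^{\pi_\ell}|$ by at most
$$bKH/N+3(1+\sqrt v)\sqrt{\Lambda/N}\le\epsilon/H.$$
So the episode is settled.

Whenever some greedy corridor action has count below $N$, the episode starts in its corridor and takes it with probability at least $1/8$. There can be at most $8HN$ such increments. The expected number of these episodes is therefore at most $64HN$. ∎

### A.2 Proof of Lemma 2

Condition on the history, the initial state, the outcome that each pair would produce in this episode, and all noise except $Z=Z(x,2)$. Suppose the event in the lemma occurs for some value of $Z$. By (5), every such value is at most $\sqrt K-a/\sigma(x,2)$. Every $Z\ge\sqrt K$ then brings the agent to $x$ and makes it take action 2.

The probability of the event is thus at most $C\Phi(\sqrt K-a/\sigma(x,2))$ times the probability of taking $(x,2)$, where $\Phi$ is the standard Gaussian distribution function. Summing over successive counts of $(x,2)$ gives
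$$C\sum_{n\ge0}\Phi\big(\sqrt K-a\sqrt{n/v}\big)\le C(1+v/a^2).\qquad∎$$

### A.3 Proof of Theorem 3

Following OVRW, write $Y\succeq Y'$ if $\mathbb Ef(Y)\ge\mathbb Ef(Y')$ for every convex nondecreasing $f$.

**Lemma 7 (Gaussian–Dirichlet comparison).** Let $P$ be Dirichlet with total mass $a$, and let $V$ have entries in $[0,H]$. If $Y$ is Gaussian with mean at least $\mathbb E[P^\top V]$ and variance at least $H^2/(4a)$, then $Y\succeq P^\top V$.

*Proof.* Restrict to the support of $P$. The case of constant $V$ is immediate, so rescale $V$ to have minimum $0$ and maximum $1$. Lemma 9 of OVRW states that $B\succeq P^\top V$, where $B$ is Beta with total mass $a$ and mean $p=\mathbb E[P^\top V]$. Integration by parts gives
$$\mathbb E[(B-p)f(B)]=\mathbb E[B(1-B)f'(B)]/a.$$
Let $G\sim N(0,1/(4a))$ be independent of $B$, and put $Y_s=p+(B-p)\cos s+G\sin s$. For smooth convex $f$ with bounded derivatives and $0\le s\le\pi/2$,
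$$\frac d{ds}\mathbb Ef(Y_s)=\frac{\sin s\cos s}a\,\mathbb E\big[(\tfrac14-B(1-B))f''(Y_s)\big]\ge0.$$
By approximation, $p+G\succeq B$. Increasing the Gaussian mean or variance preserves the comparison. ∎

The rest follows the argument of OVRW, with the induction carried out on vectors. Condition on the history. Let $Q_t$ and $Q_t^*$ be the sampled and optimal action values in period $t$, and let $F_t$ be the random update (1). We claim that $\mathbb Ef(Q_t)\ge\mathbb Ef(Q_t^*)$ for every convex, coordinatewise nondecreasing, Lipschitz $f$.

The claim is trivial for $t=H$. The map $Q\mapsto\mathbb Ef(F_tQ)$ has the same three properties as $f$. So the claim for $t+1$ gives $\mathbb Ef(Q_t)\ge\mathbb Ef(F_tQ^*_{t+1})$. Given $Q^*_{t+1}$, each of the vectors $F_tQ^*_{t+1}$ and $Q_t^*$ has independent coordinates, and Lemma 7 orders them coordinate by coordinate. Replacing one coordinate at a time completes the induction.

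It follows that $\mathbb EV_\ell(x_0^\ell)\ge\mathbb EV^*(x_0^\ell)$. Bayesian regret is therefore at most the expected sum of (3) over all visits.

Let $M$ be the largest $|Z_\ell(y)|$ over $L$ episodes, so that $\mathbb EM\le\zeta$. Backward induction gives $V_\ell\ge-HM\sqrt{v/\beta}$. Summing over all visits gives
$$\sum\sigma\le2H\sqrt{vXAL},\qquad\sum\frac1{\beta+n}\le HXA\log(1+L).$$
Substituting these bounds in (3) proves the theorem. ∎

### A.4 Proof of Theorem 4

Use $X$ disjoint chains of length $H$, with a uniform initial chain. Every action advances along its chain. At each state, action 1 pays with probability $p\sim\mathrm{Beta}(1/\log L,\ \beta-1/\log L)$, and the other actions pay nothing.

Put $N=\lfloor L/(2X)\rfloor$ and $\Delta=\sqrt{vA/N}$, so that $1/L\le\Delta\le1/4$. Integrating the Beta density gives $\mathbb P(\Delta\le p\le2\Delta)\ge c/\log L$.

Fix $\mathcal M$ and a state $x$ whose $p$ lies in this range. Consider the first $N$ episodes in its chain, and call any action other than 1 at $x$ a mistake. We show that the expected number of mistakes is at least $cN$. This is immediate if $N/8$ mistakes occur with probability at least $1/2$, so suppose otherwise.

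The sampled value at the successor of $x$ is at most $2H+\sum\sigma|Z|$, where the sum runs over the rest of the trajectory. It therefore exceeds $3H$ in at most $2\zeta\sqrt{vAN}\le N/100$ episodes in expectation. By Kolmogorov's inequality, with probability at least $1-32/(N\Delta)\ge0.99$, the empirical reward of action 1 is at most $3\Delta$ at every count between $N/4$ and $N$.

In expectation, then, at least $cN$ episodes in the second half have all three of the following properties:

- fewer than $N/8$ mistakes have occurred;
- the successor has sampled value at most $3H$;
- action 1 has empirical reward at most $3\Delta$.

In such an episode, the least used action $a\ne1$ has $n(x,a)\le N/(4A)\le n(x,1)$. Hence $\sigma(x,a)\ge\Delta$. By (1), the Gaussian difference $Q(x,a)-Q(x,1)$ has conditional mean at least
$$-\frac{2\beta H}{\beta+n(x,a)}-3\Delta\ge-C\sigma(x,a).$$
Its variance is at least $\sigma^2(x,a)$, so a mistake has conditional probability at least $c$. This proves the claim.

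With probability at least $1/2$, independently of its internal evolution, a chain is started at least $N$ times. Summing over the $HX$ states gives regret at least $cHXN\Delta/\log L$, as required. ∎
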